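# MATCH-PANDA: the cost of the coupling block in distributed minimax optimization with unbalanced dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed Newton methods can solve minimax problems in few rounds when the clients' Hessians in the large variable agree up to relative error $\eta$. The PANDA method (Xiao et al., 2025) does so by exchanging the whole coupling block, which has $n_xn_y$ entries. We determine how much of this exchange is necessary. For ill-conditioned quadratic problems and polylogarithmically many rounds, the optimal communication per client is

$$\tilde\Theta\big(n_x+n_y^2+\eta^2n_xn_y\big)\ \text{bits}.$$

The upper bound is attained by MATCH-PANDA, in which the clients agree on a sketch adapted to a Hessian that none of them knows exactly. The method also converges locally on nonquadratic problems, and a polynomial-time variant has $\eta$ in place of $\eta^2$. The lower bound allows arbitrary randomized messages. For approximating the Schur complement, we prove the tight bound $\tilde\Theta(n_y^2+\eta^2n_xn_y)$ with no restriction on rounds.

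**Keywords** Distributed optimization · Minimax optimization · Communication complexity · Correlated sampling

## 1 Introduction

We study the distributed minimax problem

$$\min_{x\in\mathbb R^{n}}\max_{y\in\mathbb R^{k}}f(x,y)=\frac1m\sum_{i=1}^mf^i(x,y),\qquad \nabla^2f^i=\begin{bmatrix}A_i&B_i\\B_i^\top&-C_i\end{bmatrix},\tag{1}$$

where client $i$ holds $f^i$ and $f$ is strongly convex–strongly concave. We abbreviate $n=n_x$ and $k=n_y$, and think of $n$ as much larger than $k$. The averages of the blocks are $A,B,C$, and $S=C+B^\top A^{-1}B$ is the Schur complement.

First-order methods such as extra gradient (Korpelevich, 1976) send only vectors, but their number of rounds grows with the condition number $\kappa$. Similarity of the entire local Hessians reduces this number (Beznosikov et al., 2021). Optimal round counts for gradient-span methods are also known when the variables are split between agents (Luo et al., 2026).

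Second-order methods can remove the polynomial dependence on $\kappa$. Quantized Newton methods for minimization pay $\tilde O(n^2)$ bits per client for this (Alimisis et al., 2021). PANDA (Xiao et al., 2025), which extends GIANT (Wang et al., 2018), needs only

$$(1-\eta)A\preceq A_i\preceq(1+\eta)A\qquad\text{for all }i.\tag{2}$$

The other blocks may differ arbitrarily, because each client transmits them. Its messages therefore have length $nk$, which is comparable to a gradient only when $k$ is very small.

For least squares, sketching removes such products of dimensions (Vempala et al., 2020; Li et al., 2023; Ghadiri et al., 2024). It does the same for (1) when $\eta=0$, since every client can apply the same random projection to $A^{-1/2}B_i$. This breaks down for $\eta>0$. The $B_i$ can be far larger than their average, and slightly different projections destroy the cancellation. This leads to the question: *How much of the coupling block must be communicated when the clients know the large Hessian block only approximately?*

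The answer is an $\eta^2$ fraction, up to logarithmic factors.

### 1.1 Contribution

We prove three results, summarized in Table 1.

(a) MATCH-PANDA solves quadratic problems in logarithmically many rounds with $\tilde O(n+k^2+\eta^2nk)$ bits per client. On general problems it has a local linear rate independent of $\kappa$.

(b) Approximating $S$ within a factor of two requires $\tilde\Omega(k^2+\eta^2nk)$ bits, in any number of rounds. The setup phase of MATCH-PANDA matches this bound.

(c) Solving (1) in $R$ rounds requires $\tilde\Omega\big(n+(k^2+\eta^2nk)/R^4\big)$ bits, whether or not the method forms a Schur complement. Among methods with polylogarithmically many rounds, PANDA is thus optimal for constant $\eta$, and MATCH-PANDA is optimal for every $\eta\le1/8$.

**Table 1** Complexity of distributed quadratic minimax optimization under (2)

| Methods | Rounds | Bits per client | References |
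|---|---|---|---|
| Extra gradient | $\tilde O(\kappa)$ | $\tilde O(\kappa n)$ | Korpelevich (1976) |
| PANDA | $\tilde O(1)$ | $\tilde O(nk)$ | Xiao et al. (2025) |
| MATCH-PANDA, polynomial time | $\tilde O(1)$ | $\tilde O(n+k^2+\eta nk)$ | Corollary 3.3 |
| MATCH-PANDA | $\tilde O(1)$ | $\tilde O(n+k^2+\eta^2nk)$ | Corollary 3.3 |
| Lower bound | $\tilde O(1)$ | $\tilde\Omega(n+k^2+\eta^2nk)$ | Theorem 4.5 |

**Organization** Sect. 2 fixes the model. Sect. 3 presents the method, Sect. 4 gives the lower bounds, and Sect. 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notation and assumptions

We write $z=(x,y)$, and $z^*=(x^*,y^*)$ for the saddle point. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\max}$ is the largest absolute entry. Mutual information $I(\cdot\,;\cdot)$ and differential entropy $h$ are in nats. A tilde hides powers of $\log(mn\kappa/\epsilon)$, and $K$ denotes a sufficiently large absolute constant. Throughout, $m\ge2$, $n\ge4k$ and $0<\eta\le1/8$.

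**Assumption 2.1** *The function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, and its Hessian is $L_H$-Lipschitz. The blocks in (1) are evaluated at the initial point $z_0$, where they satisfy (2).*

**Definition 2.2** The class $\mathcal Q(\eta,\kappa)$ consists of the quadratic instances of (1) that satisfy (2), have $A\succeq I/\kappa$ and $C\succeq I/\kappa$, and have $\|A_i\|,\|B_i\|,\|C_i\|,\|\nabla f^i(0)\|\le1$.

In each round, the server sends a self-delimiting bit string to each client, and each client replies. All parties share randomness. The *cost* of a protocol is the worst-case total number of bits on one client's link. A protocol *solves* the class to accuracy $\epsilon$ if, on every instance, the server outputs $\hat z$ with $\|\hat z-z^*\|\le\epsilon$ with probability at least $2/3$.

### 2.2 Matrix approximation via sketching

**Lemma 2.3** (Consequence of Vershynin, 2012, Theorem 5.39) *Let $s=\lceil Kk\rceil$. Let $\Xi\in\mathbb R^{n\times s}$ have independent entries, either standard Gaussian or uniform on $[-\sqrt3,\sqrt3]$. For every fixed $V\in\mathbb R^{n\times k}$, with probability at least $0.99$,*

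$$0.9\,V^\top V\preceq\tfrac1sV^\top\Xi\Xi^\top V\preceq1.1\,V^\top V.$$

## 3 Newton methods with a matched sketch

### 3.1 The MATCH-PANDA algorithm

The clients need one common matrix $G$ whose columns have covariance close to $A^{-1}$. Since any such matrix will do, agreeing on one is much cheaper than transmitting a prescribed one.

**Lemma 3.1** *Under (2), client 1 can send one message after which, with probability at least $0.98$, all clients hold the same $G\in\mathbb R^{n\times s}$ and*

$$\tfrac56B^\top A_1^{-1}B\preceq\tfrac1sB^\top GG^\top B\preceq\tfrac76B^\top A_1^{-1}B.\tag{3}$$

*(a) A message of $O(\eta^2nk+\log m)$ bits suffices.*

*(b) On $\mathcal Q(\eta,\kappa)$, a message of $\tilde O(n+\eta nk)$ bits suffices with polynomially many arithmetic operations.*

Part (a) applies correlated sampling (Braverman & Rao, 2014) in the Poisson matching form of Li and Anantharam (2021). Part (b) combines dithered rounding with syndrome decoding along a Cholesky factorization. The iteration below is a block factorization preconditioner (Benzi et al., 2005) built from $G$.

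**Algorithm 1** MATCH-PANDA

*Setup (two rounds).*

1. Client 1 sends the message of Lemma 3.1, and the server forwards it.
2. Client $i$ returns $G^\top B_i$ and $C_i$.
3. The server forms $\hat S=C+\frac1s(G^\top B)^\top(G^\top B)$.

*For $t=0,1,\dots$ (five rounds each).*

1. Aggregate $(g_x,g_y)=\nabla f(z_t)$.
2. Obtain $u=A_1^{-1}g_x$ from client 1.
3. Aggregate $B^\top u$ and set $d_y=\hat S^{-1}(B^\top u-g_y)$.
4. Aggregate $Bd_y$.
5. Obtain $d_x=A_1^{-1}(g_x-Bd_y)$ from client 1 and set $z_{t+1}=z_t-(d_x,d_y)$.

After the setup, only vectors are exchanged.

### 3.2 Convergence analysis of MATCH-PANDA

We measure errors by $\|z\|_*^2=x^\top Ax+y^\top Sy$.

**Theorem 3.2** *Suppose that Assumption 2.1 holds, the setup succeeds, and $20L_H\|z_0-z^*\|_*\le\mu^{3/2}$. Then, for all $t$,*

$$\|z_{t+1}-z^*\|_*\le\tfrac34\|z_t-z^*\|_*.$$

**Corollary 3.3** *Let $\epsilon\in(0,1/2)$ and $L=\log(n\kappa/\epsilon)$. MATCH-PANDA solves $\mathcal Q(\eta,\kappa)$ to accuracy $\epsilon$ in $O(\log(\kappa/\epsilon))$ rounds at cost*

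$$O(\eta^2nk+k^2L+nL^2+\log m).$$

*With Lemma 3.1(b), it uses polynomially many arithmetic operations and has cost $\tilde O(n+k^2+\eta nk)$. The setup alone yields $\frac12S\preceq\hat S\preceq2S$.*

**Remark 3.4** In the sampling model of Xiao et al. (2025, Corollary 4.4), clients with $N_{\rm loc}$ samples each have $\eta^2=\tilde O(\hat\kappa/N_{\rm loc})$, where $\hat\kappa$ is the condition number of the individual losses. The product term therefore disappears once $N_{\rm loc}$ is of order $\hat\kappa k$, up to logarithms. For $k\le\sqrt n$, the whole solve then costs as much as polylogarithmically many gradients. PANDA contracts by $O(\eta^2)$ per iteration, so the saving costs a factor $O(\log(1/\eta))$ in rounds.

## 4 Lower bounds for distributed minimax optimization

In this section $n\ge K$ and $\kappa_0=m\exp(K\log^3n)$. Sect. 4.1 introduces the main tool. Sects. 4.2 and 4.3 apply it to the Schur complement and to the saddle point.

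### 4.1 Hiding a matrix behind similar Hessians

Ghazi et al. (2016) showed, for Boolean functions, that slight disagreement about a shared context can make communication expensive. Here the context is a system of coordinates. Set

$$\ell=\lceil17\log_2n\rceil,\qquad d=\lfloor n/(4\ell)\rfloor,\qquad n'=k+\ell d\le n/2,\qquad\tau=\eta/(15\sqrt n).$$

Split $\mathbb R^{n'}$ into blocks $0,1,\dots,\ell$ of sizes $k,d,\dots,d$, and let $\iota\in\mathbb R^{n'\times k}$ be the inclusion of block $0$. Let $\mathcal U$ be the group of block upper triangular matrices with identity diagonal blocks. Note that $T\iota=\iota$ for $T\in\mathcal U$.

**Definition 4.1** Let $\mathcal F$ be the set of pairs $(T,W)\in\mathcal U\times\mathbb R^{n'\times k}$ whose free entries in column block $j$ lie in $[-n^{5j},n^{5j}]$, where $W$ counts as column block $\ell+1$. A *base point* $\omega=(T,W)$ is uniform on $\mathcal F$. The *encoding* of $Z\in\mathbb R^{k\times k}$ is

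$$\omega'=(T',W')=\big(T(I+\Delta),\ W+\iota Z+TN\big).$$

Here $\Delta$ is strictly block upper triangular with $\mathcal N(0,\tau^2)$ free entries, and the entries of $n^{11}N$ have density $(1-\cos t)/(\pi t^2)$. All these entries, $\omega$ and $Z$ are independent.

With high probability, $TT^\top$ and $T'T'^\top$ agree within a factor $1+\eta$, and the pair $(\omega,\omega')$ determines $Z$ up to tiny noise. Nevertheless, learning about $Z$ is expensive.

**Lemma 4.2** *Suppose $\Pr(\|Z\|_{\max}>n)\le n^{-2}$. Let $\Pi$ be the transcript of a deterministic protocol with $c$ bits, $1\le c\le nk$, between a party holding $\omega$ and a party holding $\omega'$. For any number of rounds,*

$$I(Z;\Pi\mid\omega)=O\Big(1+\frac{k\log^4n}{\eta^2n}\,c\Big).$$

Each bit of information about $Z$ thus costs about $\eta^2n/k$ bits of communication. The proof shows that the perturbation $\Delta$ suppresses every frequency in $Z$ that is far from low rank. Fourier analysis organized by rank was used for communication over finite fields by Sun and Wang (2012).

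### 4.2 Approximating the Schur complement

**Theorem 4.3** *Let $k\ge K$ and $\kappa\ge\kappa_0$. Suppose that on every instance of $\mathcal Q(\eta,\kappa)$ the server outputs $\hat S$ with $\frac12S\preceq\hat S\preceq2S$ with probability at least $2/3$. Then, for any number of rounds, the cost is*

$$\Omega\big(k^2+\eta^2nk/\log^4n\big).$$

### 4.3 Finding the saddle point

A solver need not learn $S$, so we require a second ingredient. Let $D\ge3$ be odd. Let $M_1,\dots,M_D\in\mathbb R^{p\times p}$ have independent $\mathcal N(0,1/p)$ entries, and put $v_0=e_1$ and $v_t=M_tv_{t-1}$. Alice holds the even-indexed matrices and Bob the odd-indexed ones.

They share a random variable $\mathcal P$ independent of the matrices and may also use private randomness. They alternate messages $\Pi=(\Pi_1,\dots,\Pi_{D-1})$, starting with Alice. Alice then outputs $\hat v$.

**Lemma 4.4** *Suppose $p\ge\max\{3,16D\log p\}$ and $\Pr(\|\hat v-v_D\|\le1/20)\ge1/2$. Then*

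$$I(M_1,\dots,M_D;\Pi\mid\mathcal P)\ge\frac{p^2}{512D^2\log p}.$$

The round-by-round argument follows the pattern of pointer chasing (Nisan & Wigderson, 1993). Langberg et al. (2019) used a min-entropy induction for matrix chains over a finite field. We need a real version that tolerates constant error, so that the conditioning of the hard instance does not grow with the number of rounds.

**Theorem 4.5** *Let $\kappa\ge\kappa_0$ and $\epsilon\le1/40$. Every $R$-round protocol that solves $\mathcal Q(\eta,\kappa)$ to accuracy $\epsilon$ has cost*

$$\Omega\Big(n+\frac{k^2+\eta^2nk}{R^4\log^5n}\Big).$$

Together with Corollary 3.3, this gives the complexity $\tilde\Theta(n+k^2+\eta^2nk)$ for every polylogarithmic round budget $R\ge K\log(\kappa/\epsilon)$.

## 5 Conclusion

The quantity $\eta^2$, which is the contraction factor of PANDA, is also the fraction of the coupling block that a fast method must communicate. Correlated sampling attains this fraction, and no choice of messages improves on it by more than logarithmic factors.

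The results are worst-case statements under (2), and the hard instances have quasi-polynomial condition number. We do not settle whether the factor $\eta^2$ is attainable in polynomial time, or whether the factor $R^4$ in Theorem 4.5 can be removed.

## Appendix A The Proof of Sect. 3

### A.1 The Proof of Lemma 3.1

Put $\eta'=2\eta/(1-\eta)\le2/7$. By (2), $A_i$ lies between $(1\pm\eta')A_1$, and $A_i^{-1}$ lies between $(1\pm\eta')A_1^{-1}$.

*Part (a).* Let $p_i$ be the density of an $n\times s$ matrix with independent $\mathcal N(0,A_i^{-1})$ columns. The shared randomness consists of $2^\beta$ independent unit-intensity Poisson processes on $\mathbb R^{n\times s}\times\mathbb R_+$.

Client 1 selects the point $(G,t)$ of their union that minimizes $t/p_1(G)$, and sends the $\beta$-bit index of its process. Client $i$ selects the point $(G',t')$ of that process that minimizes $t'/p_i(G')$.

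By the mapping theorem, $G\sim p_1$, and the minimum $\theta$ is an independent exponential variable with mean $2^{-\beta}$. Given the winner, the other points of its process are Poisson with intensity at most one. Client $i$ errs only if one of them lies in

$$\{(G',t'):t'/p_i(G')\le\theta p_1(G)/p_i(G)\},$$

a region of measure $\theta p_1(G)/p_i(G)$. Let $1+\lambda_j$ be the eigenvalues of $A_1^{-1}A_i$, so $|\lambda_j|\le\eta'$. The error probability is at most

$$2^{-\beta}\int\frac{p_1^2}{p_i}=2^{-\beta}\prod_{j=1}^n(1-\lambda_j^2)^{-s/2}\le2^{-\beta}e^{3\eta^2ns}.$$

Take $\beta=\lceil5\eta^2ns+\log_2(100m)\rceil$. A union bound gives agreement with probability $0.99$, and Lemma 2.3 gives (3).

*Part (b).* Write $\Sigma_i=A_i^{-1}$. Let $r^i_j$ minimize $r^\top\Sigma_ir$ over vectors whose $j$th coordinate is one and whose later coordinates vanish. Then $r_j^i$ is $\Sigma_i$-orthogonal to all vectors supported on the first $j-1$ coordinates. Client 1 sends an approximation $\tilde\sigma_j$, accurate to one percent, of each $\sigma_j=\|r_j^1\|_{\Sigma_1}$.

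Client 1 generates each column $w$ of $G$ coordinate by coordinate. With a fresh shared uniform variable $u\in[0,1]$, it takes $w_j$ to be the point of $\sqrt{12}\,\tilde\sigma_j(\mathbb Z+u)$ nearest to $-\sum_{l<j}(r_j^1)_lw_l$.

The variables $(r_j^1)^\top w/\tilde\sigma_j$ are then independent and uniform on $[-\sqrt3,\sqrt3]$. So $w$ is a linear image of such variables, with covariance between $0.99^2\Sigma_1$ and $1.01^2\Sigma_1$. Lemma 2.3 gives (3).

Knowing $w_1,\dots,w_{j-1}$, client $i$ guesses $w_j$ by the same rule with $r^i_j$. For $e=r^i_j-r^1_j$, orthogonality gives

$$(1-\eta')\|e\|_{\Sigma_1}^2\le e^\top\Sigma_ie=e^\top(\Sigma_1-\Sigma_i)r_j^1\le\eta'\|e\|_{\Sigma_1}\sigma_j.$$

Hence $\|e\|_{\Sigma_1}\le3.2\eta\sigma_j$. The guess is wrong with probability at most $\mathbb E|e^\top w|/(\sqrt{12}\tilde\sigma_j)\le\eta$. Its integer index is always within $1+\eta\sqrt{3n}\le n$ of the true index.

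The columns are independent. By Chernoff's bound, with probability $0.99$ every client makes at most $t=2\eta s+O(\log(mn))$ errors in every row. For each row, client 1 sends $2t$ Reed–Solomon syndrome symbols of the integer indices, modulo a prime between $2n+s$ and $2(2n+s)$. Each client corrects the rows in order, in polynomial time. The message has $\tilde O(n+\eta nk)$ bits. □

### A.2 The Proof of Theorem 3.2

Block elimination shows that $z_{t+1}=z_t-\hat H^{-1}\nabla f(z_t)$, where

$$\hat H=\begin{bmatrix}A_1&B\\B^\top&B^\top A_1^{-1}B-\hat S\end{bmatrix}.$$

Let $H=\nabla^2f(z_0)$. We measure matrices after multiplying on both sides by $\mathrm{diag}(A,S)^{-1/2}$.

A singular value decomposition of $A^{-1/2}BS^{-1/2}$ splits $H$ into scalar blocks $1$ and blocks $\left[\begin{smallmatrix}1&\sigma\\\sigma&\sigma^2-1\end{smallmatrix}\right]$ with $0\le\sigma\le1$. All their eigenvalues have modulus above $3/5$.

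The matrix $\hat H-H$ is block diagonal. By (2), (3) and $B^\top A_1^{-1}B\preceq\frac87S$, its norm is at most $4/21<1/5$. Hence $\|\hat H^{-1}\|\le5/2$.

Let $\bar H_t$ be the mean Hessian on the segment from $z^*$ to $z_t$. Inductively, this segment lies within $\|\cdot\|_*$-distance $2\|z_0-z^*\|_*$ of $z_0$. Since $A,S\succeq\mu I$,

$$\|\bar H_t-H\|\le2L_H\mu^{-3/2}\|z_0-z^*\|_*\le1/10.$$

Now $z_{t+1}-z^*=\hat H^{-1}(\hat H-\bar H_t)(z_t-z^*)$, and $\frac52(\frac15+\frac1{10})=\frac34$. □

### A.3 The Proof of Corollary 3.3

Take $z_0=0$. We have $L_H=0$, $\|z^*\|\le\kappa$, and $\kappa^{-1/2}\|z\|\le\|z\|_*\le\sqrt{1+\kappa}\|z\|$. Thus $O(\log(\kappa/\epsilon))$ iterations suffice.

With probability $0.99$, $\|G\|$ is polynomial in $n\kappa$. The same then holds for every transmitted number and every linear map in an iteration. Rounding to $O(L)$ bits therefore changes $\hat S$ by less than the slack $1/5-4/21$ in Appendix A.2, and each step by at most $\epsilon/(8\sqrt\kappa)$ in $\|\cdot\|_*$. By contraction, the accumulated Euclidean error is at most $\epsilon/2$.

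Besides the message of Lemma 3.1, each link carries $O(k^2)$ numbers in the setup and $O(n)$ per iteration. The bound on $\hat S$ follows from (2) and (3). □

## Appendix B The Proof of Sect. 4.1

Call an encoding *regular* if $\|\Delta\|\le\eta/5$ and $\|N\|\le n^{-6}/2$. Gaussian concentration gives $\Pr(\|\Delta\|>3\tau\sqrt n)\le e^{-n/2}$. Each entry of $N$ exceeds $n^{-7}$ in modulus with probability at most $4/(\pi n^4)$. So an encoding is regular with probability at least $1-n^{-2}$.

### B.1 An auxiliary Lemma for Gaussian matrices

**Lemma B.1** *Let $r\le d/2-1$ and $w_a(X)=\det(aI+X^\top X)^{-d/8}$ for $X\in\mathbb R^{d\times r}$. If $G$ is a standard Gaussian matrix, then $\mathbb E\,w_1(X+\sqrt tG)\le w_{1+td/4}(X)$.*

*Proof* Put $V=(aI+X^\top X)^{-1}$ and $\phi=\log\det(aI+X^\top X)$. Differentiation gives

$$\|\nabla\phi\|_F^2=4\operatorname{tr}(XV^2X^\top)\le4\operatorname{tr}V,$$

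$$\operatorname{Lap}\phi=2d\operatorname{tr}V-2\operatorname{tr}(XV^2X^\top)-2\operatorname{tr}(XVX^\top)\operatorname{tr}V\ge2(d-r-1)\operatorname{tr}V\ge d\operatorname{tr}V,$$

where $\operatorname{Lap}$ is the Laplacian in $X$. For $u(t,X)=w_{1+td/4}(X)$, it follows that

$$\tfrac12\operatorname{Lap}u\le\Big(\frac{d^2}{32}-\frac{d^2}{16}\Big)u\operatorname{tr}V=\partial_tu.$$

By Itô's formula, $u(t-t',X+G_{t'})$ is a bounded supermartingale for a Brownian motion $G_{t'}$. Compare $t'=0$ and $t'=t$. □

### B.2 Frequencies of high rank are suppressed

Give $\mathcal U\times\mathbb R^{n'\times k}$ the Lebesgue measure on its free entries. It is preserved by right multiplication of $T$ and by translation of $W$. Define

$$(\mathsf KF)(T,W)=\mathbb E\,F\big(T(I+\Delta),W+TN\big).$$

We take Fourier transforms in $W$, with dual variable $\Xi$ whose top block is $\Xi_0\in\mathbb R^{k\times k}$. Let

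$$\mathcal L=\{\Xi_0:\|\Xi_0\|_{\max}\le n^{11},\ \sigma_r(\Xi_0)\le n^{-5}\},$$

where $\sigma_r$ is the $r$th largest singular value, taken to be zero for $r>k$.

**Lemma B.2** *Let $1\le r\le d/2-1$. The part of $\mathsf KF$ with frequencies $\Xi_0\notin\mathcal L$ has $L^2$ norm at most $\rho\|F\|_2$, where $\rho=\ell\exp(-\tau^2d^2r/256)$.*

*Proof* We have

$$\widehat{\mathsf KF}(T,\Xi)=\chi(T^\top\Xi)\,\mathbb E\,\hat F(T(I+\Delta),\Xi),\qquad\chi(Y)=\prod_{a,b}(1-n^{-11}|Y_{ab}|)_+.$$

The top block of $T^\top\Xi$ is $\Xi_0$, so this vanishes if $\|\Xi_0\|_{\max}>n^{11}$. By Plancherel's theorem, it suffices to fix $\Xi$ with $\sigma_r(\Xi_0)>n^{-5}$ and bound the resulting operator on $L^2(\mathcal U)$.

*Step 1: some block adds little volume.* Let $V$ contain the top $r$ right singular vectors of $\Xi_0$. Let $Y_0,\dots,Y_\ell$ be the row blocks of $T^\top\Xi V$, and put $\Gamma_j=\sum_{i\le j}Y_i^\top Y_i$.

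Then $\det\Gamma_0\ge n^{-10r}$, and $\det\Gamma_\ell\le n^{24r}$ wherever $\chi\ne0$. Since $4^\ell\ge n^{34}$, the support of $\chi$ is covered by the sets

$$\mathcal E_j=\{T:\det\Gamma_j\le4^r\det\Gamma_{j-1}\},\qquad1\le j\le\ell.$$

*Step 2: separate the blocks.* Let $\Delta_j$ keep only column block $j$ of $\Delta$, and put $(P_ju)(T)=\mathbb E\,u(T(I+\Delta_j))$. Each $P_j$ is a self-adjoint contraction, because $(I+\Delta_j)^{-1}=I-\Delta_j$ has the same law as $I+\Delta_j$.

We have $(I+\Delta_\ell)\cdots(I+\Delta_1)=I+\Delta$, so the operator to be bounded is $\chi P_\ell\cdots P_1$. Multiplication by $I+\Delta_i$ changes only $Y_i$. Hence $1_{\mathcal E_j}$ commutes with $P_i$ for $i>j$, and

$$\|\chi P_\ell\cdots P_1\|\le\sum_j\|1_{\mathcal E_j}P_j\|=\sum_j\|1_{\mathcal E_j}P_j^21_{\mathcal E_j}\|^{1/2}.$$

*Step 3: bound one block.* Put $X=Y_j\Gamma_{j-1}^{-1/2}$ and $w(T)=w_1(X)$. The matrix $Y_{<j}\Gamma_{j-1}^{-1/2}$ has orthonormal columns. A step of $P_j^2$ therefore sends $X$ to $X+\sqrt2\tau G$ with $G$ standard Gaussian.

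On $\mathcal E_j$ we have $\det(I+X^\top X)^{1/r}\le4$. Minkowski's determinant inequality then gives, for $\alpha>0$,

$$\det((1+\alpha)I+X^\top X)^{1/r}\ge(1+\alpha/4)\det(I+X^\top X)^{1/r}.$$

Lemma B.1, with $\alpha=\tau^2d/2$, yields on $\mathcal E_j$

$$P_j^2w/w\le(1+\tau^2d/8)^{-dr/8}\le e^{-\tau^2d^2r/128}.$$

Finally, symmetry of $P_j^2$ and the inequality

$$2|u(T)u(T')|\le|u(T)|^2\frac{w(T')}{w(T)}+|u(T')|^2\frac{w(T)}{w(T')}$$

give $|\langle u,P_j^2u\rangle|\le\int|u|^2\,P_j^2w/w$. Apply this to $u$ supported in $\mathcal E_j$. □

### B.3 Frequencies of low rank are few

**Lemma B.3** *Let $1\le r\le n$. There is a function $\psi$ on $\mathbb R^{k\times k}$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $\mathcal L$, such that $\psi^*(U)=\sup_{\|Z\|_{\max}\le n}|\psi(Z-U)|$ satisfies*

$$\int\psi^*\le2J,\qquad\text{where }J=(3n^{32})^{2k(r-1)}.$$

*Proof* Each element of $\mathcal L$ is within $n^{-5}$ of a product $V_1V_2^\top$ of two $k\times(r-1)$ matrices with entries bounded by $n^{12}$. Rounding these entries to multiples of $n^{-20}$ covers $\mathcal L$ by at most $J$ cubes of half-width $2n^{-5}$. Denote their centers by $\lambda$.

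Let $Q=[-n^{-3},n^{-3}]^{k\times k}$. We use the classical multiplier $\hat\psi=1_{\mathcal L+Q}*1_Q/|Q|$ (Rudin, 1962, Sect. 2.6), which takes values in $[0,1]$ and equals one on $\mathcal L$.

Partition $\mathcal L+Q$ into sets $\mathcal S_\lambda\subset\lambda+(1+2n^{-2})Q$, and put $\hat\psi_\lambda=1_{\mathcal S_\lambda}*1_Q/|Q|$. By Cauchy–Schwarz, Plancherel and $k\le n/4$,

$$\|\psi_\lambda\|_1\le(|\mathcal S_\lambda|/|Q|)^{1/2}\le e^{1/16}.$$

The function $g=e^{-i\langle\lambda,\cdot\rangle}\psi_\lambda$ has spectrum in $3Q$. Bernstein's inequality gives $\|\partial^\alpha g\|_1\le(3n^{-3})^{|\alpha|}\|g\|_1$. By Taylor expansion,

$$\int\sup_{\|Z\|_{\max}\le n}|g(Z-U)|\,dU\le\sum_\alpha\frac{n^{|\alpha|}}{\alpha!}\|\partial^\alpha g\|_1\le e^{3k^2/n^2}\|g\|_1\le2.$$

Sum over $\lambda$. □

### B.4 The Proof of Lemma 4.2

Take $r=\lceil256c\ell/(\tau^2d^2)\rceil$. Then $\rho\le\ell e^{-c\ell}$ and $r-1=O(c\ell^3/(\eta^2n))$. If $r>d/2-1$, the claimed bound is $\Omega(nk)$ and follows from $I(Z;\Pi\mid\omega)\le c$. We may therefore assume that Lemma B.2 applies.

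*The boundary of $\mathcal F$.* Fix $Z$ with $\|Z\|_{\max}\le n$. A regular encoding moves each entry of column block $j$ by at most $2n^{5j-4}$. There are at most $n^2$ free entries, so $\Pr(\omega'\notin\mathcal F)\le3n^{-2}$.

*Dominating the likelihood.* Each of the at most $2^c$ transcripts $\pi$ corresponds to a rectangle $\mathcal A_\pi\times\mathcal B_\pi$ of inputs. Put $\Phi_\pi=\mathsf K1_{\mathcal B_\pi\cap\mathcal F}$, and write $\omega+U=(T,W+\iota U)$. Then

$$\Pr(\Pi=\pi,\ \omega'\in\mathcal F\mid\omega,Z)=1_{\mathcal A_\pi}(\omega)\Phi_\pi(\omega+Z).$$

Split $\Phi_\pi=\psi*\Phi_\pi+\Phi_\pi^{\rm hi}$, where the convolution acts on the top block of $W$. Lemma B.2 gives $\|\Phi^{\rm hi}_\pi\|_2\le\rho|\mathcal F|^{1/2}$. By Cauchy–Schwarz, $\mathbb E_\omega|\Phi_\pi^{\rm hi}(\omega+Z)|\le\rho$.

For $\|Z\|_{\max}\le n$, the contribution of the first part is at most

$$q_0(\pi\mid\omega)=1_{\mathcal A_\pi}(\omega)\int\psi^*(U)\Phi_\pi(\omega+U)\,dU,$$

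which does not depend on $Z$. For fixed $\omega$, the sets $\mathcal B_\pi$ with $\omega\in\mathcal A_\pi$ are disjoint. Hence $\sum_\pi1_{\mathcal A_\pi}(\omega)\Phi_\pi(\omega+U)\le1$ for every $U$, and $\sum_\pi q_0\le2J$.

Let $p(\pi\mid\omega,Z)$ be the true likelihood. Including the events $\omega'\notin\mathcal F$ and $\|Z\|_{\max}>n$, we have shown that $p\le q_0+e$ for some $e\ge0$ with

$$\mathbb E\sum_\pi e\le\varepsilon_1:=2^c\rho+4n^{-2}.$$

*Bounding the information.* If $p>2q_0$, then $p\le2e$. So $\Pr(p>2q_0)\le2\varepsilon_1$. The function $q=q_0/(4J)+2^{-c-1}$ has total mass at most one and does not depend on $Z$. Therefore

$$I(Z;\Pi\mid\omega)\le\mathbb E\log(p/q)\le\log(8J)+2\varepsilon_1(c+1).$$

The last term is $O(1)$, because $c\le n^2$ and $\rho\le\ell e^{-c\ell}$. Since $\log J=O((r-1)k\log n)$, the lemma follows. □

## Appendix C The Proof of Sect. 4.2

### C.1 The hard instance

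Bob plays client 1, and Alice plays the server and all other clients. A protocol of cost $c$ becomes a $c$-bit protocol between them, with transcript $\Pi$. On inputs outside the class we truncate it to its stated budgets. Both theorems are immediate if $c>nk$, so assume $1\le c\le nk$.

Take independent matrices $Z_a,Z_b$, with independent base points $\omega_a,\omega_b$ and encodings $\omega_a',\omega_b'$. Alice holds $(\omega_a',\omega_b)$ and Bob holds $(\omega_a,\omega_b')$. Padding to dimension $n$, they set

$$A_1=\mathrm{diag}(T_aT_a^\top,\ T_b'T_b'^\top,\ I),\qquad B_1=m\,[-W_a;\ W_b';\ 0],$$

$$A_i=\mathrm{diag}(T_a'T_a'^\top,\ T_bT_b^\top,\ I),\qquad B_i=\tfrac m{m-1}[W_a';\ -W_b;\ 0]\quad(i\ge2).$$

Every client has $C_i=n^{-12}I$ and the linear term $-e_1^\top x$. With

$$\bar T=\mathrm{diag}(T_a,T_b,I),\qquad\bar Z=[\iota Z_a+N_a;\ \iota Z_b+N_b;\ 0],$$

we have $B=\bar T\bar Z$ and $\bar Te_1=e_1$.

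Suppose both encodings are regular. Then all $A_i$, and hence $A$, lie between $(1\pm\eta/5)^2\bar T\bar T^\top$. This implies (2), and $P=\bar T^\top A^{-1}\bar T$ satisfies $\frac12I\preceq P\preceq2I$. Eliminating $x$ gives

$$S=n^{-12}I+\bar Z^\top P\bar Z,\qquad y^*=\arg\min_y\ \|\bar Zy-e_1\|_P^2+n^{-12}\|y\|^2.\tag{C1}$$

All data have norm at most $mn^{O(\ell)}$. Since $(\bar T-I)^{\ell+1}=0$, we also have $\|\bar T^{-1}\|\le n^{O(\ell^2)}$. After multiplication by a fixed known constant, the instance therefore belongs to $\mathcal Q(\eta,\kappa_0)$. This scaling preserves the saddle point and can be undone in $\hat S$.

Let $\mathcal P$ consist of $\omega_a$, $\omega_b$ and the protocol's randomness. Define

$$\mathcal I=I(Z_a;\Pi\mid\mathcal P,Z_b,\omega_b')+I(Z_b;\Pi\mid\mathcal P,Z_a,\omega_a').$$

In each term, fixing the randomness and the other triple $(Z,\omega,\omega')$ leaves the setting of Lemma 4.2. The matrices used below satisfy its tail condition. Hence $\mathcal I=O(1+ck\log^4n/(\eta^2n))$, and trivially $\mathcal I\le2c$. Whenever $\mathcal I$ exceeds a large absolute constant, we obtain

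$$c=\Omega\Big(\mathcal I\cdot\Big(1+\frac{\eta^2n}{k\log^4n}\Big)\Big).\tag{C2}$$

### C.2 The Proof of Theorem 4.3

Take $Z_a=0$ and $Z_b=\left[\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right]$, where $X$ is uniform on $\{0,10\}^{\lfloor k/2\rfloor\times\lceil k/2\rceil}$. Since $\|Z_b^{-1}\|\le n^2$, (C1) shows that for regular encodings $S$ is within a factor $3$ of $Z_b^\top Z_b$. A correct output is then within a factor $6$.

If $X$ and $X'$ differ in column $i$, the vector $y=(-Xe_i,e_i)$ has $\|Z_by\|^2=1$ and $\|Z_b'y\|^2>100>6^2$. A correct output therefore determines $X$.

So Alice recovers $X$ from $(\Pi,\mathcal P,\omega_a')$ with probability at least $1/2$. Fano's inequality gives $\mathcal I=\Omega(k^2)$, and (C2) finishes the proof. □

## Appendix D The Proof of Sect. 4.3

### D.1 The Proof of Lemma 4.4

Treat the output as a final message $\Pi_D=\hat v$. Put

$$\mathcal G_t=(\mathcal P,\Pi_{\le t},v_{<t}),\qquad h_0=\tfrac12\log(2\pi e/p),\qquad\delta_t=ph_0-h(v_t\mid\mathcal G_t).$$

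Since $\mathbb E\|v_t\|^2=1$, we have $\delta_t\ge0$. Since Alice does not hold $M_1$, we have $\delta_1=0$. Let $I_t=I(M_t;\Pi\mid\mathcal P,M_{<t})$. The sum $I_{\rm tot}=\sum_tI_t$ is the information to be bounded.

The sequence $\Pi_1,(v_1,\Pi_2),(v_2,\Pi_3),\dots$ is itself a protocol, in which $(v_t,\Pi_{t+1})$ is sent by the holder of $M_t$. The parties' private data are therefore independent given $\mathcal G_t$. Writing $M=M_{t+1}$ and $\mathcal G=\mathcal G_t$ for $t<D$, we get

$$M\perp v_t\mid\mathcal G,\qquad h(v_{t+1}\mid\mathcal G_{t+1})=h(Mv_t\mid v_t,\mathcal G),\qquad I(M;\mathcal G)\le I_{t+1}.$$

Assume inductively that $\delta_t<\infty$, and set $j=\lfloor p/(16D\log p)\rfloor\ge1$. Given $\mathcal G$, draw independent copies $u_1,\dots,u_j$ of $v_t$, independently of $M$. They have conditional densities, so they are almost surely linearly independent.

*Step 1: the copies span a large volume.* Let $\mathcal V_i$ be the span of the copies other than $u_i$, and put $a=p-j+1$. The function $\mathrm{dist}(u,\mathcal V_i)^{-(p-j)}e^{-\|u\|^2/2}$ has integral

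$$\mathcal Z=(2\pi)^{(j-1)/2}\,|\mathbb S^{a-1}|\sqrt{\pi/2}.$$

The bound $|\mathbb S^{a-1}|\le a(2\pi e/a)^{a/2}$ gives $\frac12+\log\mathcal Z\le ph_0+2j\log p$. Also $h(u_i\mid\mathcal G,\mathcal V_i)=ph_0-\delta_t$. Gibbs' inequality with this test density yields

$$\mathbb E\log\mathrm{dist}(u_i,\mathcal V_i)\ge-\frac{\delta_t+2j\log p}{p-j}.\tag{D1}$$

*Step 2: $M$ has high entropy on their span.* Write $U=[u_1,\dots,u_j]=OR_U$ for the QR factorization, and put $X=\sqrt p\,MO$. By data processing, the average relative entropy of the law of $X$ given $(U,\mathcal G)$ from the standard Gaussian is at most $I(M;U,\mathcal G)=I(M;\mathcal G)\le I_{t+1}$.

For $\lambda>0$, the Donsker–Varadhan inequality gives

$$\tfrac\lambda2\,\mathbb E(pj-\|X\|_F^2)\le I_{t+1}+\tfrac{pj}2(\lambda-\log(1+\lambda))\le I_{t+1}+pj\lambda^2/4.$$

Optimizing over $\lambda$ gives $\frac12\mathbb E(pj-\|X\|_F^2)\le\sqrt{pjI_{t+1}}$. The entropy deficit of $X$ relative to the Gaussian equals this quantity plus the average relative entropy. Hence

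$$h(MO\mid U,\mathcal G)\ge pjh_0-I_{t+1}-\sqrt{pjI_{t+1}}.\tag{D2}$$

*Step 3: the recursion.* By subadditivity and a change of variables,

$$j\,h(Mv_t\mid v_t,\mathcal G)\ge h(MU\mid U,\mathcal G)=h(MO\mid U,\mathcal G)+p\,\mathbb E\log\det R_U.$$

Since $\det R_U\ge\prod_i\mathrm{dist}(u_i,\mathcal V_i)$, (D1) and (D2) imply

$$\delta_{t+1}\le\frac p{p-j}(\delta_t+2j\log p)+\frac{I_{t+1}}j+\sqrt{\frac{pI_{t+1}}j}.$$

We have $(p/(p-j))^D\le2$. Iterating and applying Cauchy–Schwarz gives

$$\delta_D\le\frac p4+\frac{2I_{\rm tot}}j+2\sqrt{\frac{pDI_{\rm tot}}j}.\tag{D3}$$

*Step 4: success forces a large deficit.* Apply Gibbs' inequality to $v_D$ given $\mathcal G_D$, using the equal mixture of $\mathcal N(0,I/p)$ and $\mathcal N(\hat v,I/(400p))$. Bound the mixture below by its second component on success and by its first otherwise. This gives

$$\delta_D\ge\tfrac p2\big(\log20-\tfrac12\big)-\log2\ge p.$$

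If $I_{\rm tot}\le pj/(16D)$, then (D3) gives $\delta_D<p$, a contradiction. Hence $I_{\rm tot}>pj/(16D)\ge p^2/(512D^2\log p)$. □

### D.2 The Proof of Theorem 4.5

First take $A_i=I/m$, $B_i=0$ and $C_i=I$, and give only client 1 a linear term $-v^\top x$. Then $x^*=v$. The unit ball contains $2^n$ points at mutual distance at least $1/2$, so the cost is $\Omega(n)$. This proves the theorem when $k<KR^2\log n$.

Otherwise, put $D=2R+1$ and $p=\lfloor k/(D+1)\rfloor$. These satisfy the size condition of Lemma 4.4. Let $Z\in\mathbb R^{k\times k}$ be the matrix of the system

$$y_0=e_1,\qquad y_t-M_ty_{t-1}=0\quad(1\le t\le D),$$

padded with identity rows. Its solution is $y^\circ=Z^{-1}e_1=(v_0,\dots,v_D,0)$. Let $Z_b$ keep the block rows with odd $t$, with all other rows zero, and let $Z_a=Z-Z_b$. Use these matrices in Appendix C.1.

Each product of the $M_t$ has expected squared Frobenius norm $p$, so $\mathbb E\|Z^{-1}\|_F^2\le n^2$. With probability at least $1-3n^{-2}$, both encodings are regular and $\|Z^{-1}\|\le n^2$.

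On this event, $\|\bar Zy-e_1\|$ and $\|Zy-e_1\|$ differ by at most $n^{-6}\|y\|$. The objective in (C1) is therefore at most $3n^{-8}$ at $y^\circ$, and hence at $y^*$. It follows that

$$\|Zy^*-e_1\|\le(\sqrt6+\sqrt3)n^{-4},\qquad\|y^*-y^\circ\|\le5n^{-2}.$$

The server's output thus gives $v_D$ to accuracy $1/20$ with probability at least $1/2$.

Given $\mathcal P$, Alice can generate $\omega_a'$ from the even-indexed matrices and private randomness. Bob can generate $\omega_b'$ from the odd-indexed ones in the same way. The $R$ rounds form $D-1$ alternating messages, so Lemma 4.4 applies. By the chain rule and the independence of the two encodings,

$$\mathcal I\ge I(Z_a,Z_b;\Pi\mid\mathcal P)=\Omega\Big(\frac{k^2}{R^4\log n}\Big).$$

Since $k\ge KR^2\log n$, this exceeds the constant required in (C2), which completes the proof. □
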